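# The Quantiles of Correlated Normal Variables: A Convolution Theorem and Its Critical Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation distorts the empirical distribution of a large number of null z-scores. The scale version of the empirical null model describes this distortion by treating the scores as an independent sample with a random variance. This work determines the quantiles for which that description is valid under arbitrary correlation. For $p$ jointly normal variables with mean zero and variance one, we show that the $k$-th largest absolute value is asymptotically distributed as its counterpart under independence times an independent random factor. The factor may depend on $k$ and on the correlation matrix. The approximation holds in Kolmogorov distance, uniformly over all correlation matrices and all $k\le\alpha_*p$, where $\alpha_*\approx0.2566$. The constant is sharp: if $k/p$ tends to a limit in $(\alpha_*,1)$, the approximation fails for some correlation matrices. For every central quantile, we also find the largest independent normal component that its logarithm must asymptotically contain.

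**Keywords:** empirical null; order statistics; convolution theorem; multiple testing; strong correlation

## 1 Introduction

The quantiles of an independent sample are well understood. Central and intermediate quantiles of a normal sample are asymptotically normal, and extreme ones follow laws of Gumbel type. Under dependence, limit laws have been obtained for particular structures. Central quantiles are covered by limit theorems for the empirical cumulative distribution function (ecdf), which assume stationarity (Dehling and Taqqu, 1989; Csörgő and Mielniczuk, 1996) or small squared correlations (Delattre and Roquain, 2016). For the maximum, randomly shifted Gumbel laws occur in stationary sequences (Mittal and Ylvisaker, 1975) and in log-correlated fields (Ding et al., 2017).

In large-scale multiple testing, the z-scores $Z_1,\dots,Z_p$ need have none of these structures. Efron (2004, 2007) proposed replacing their theoretical null distribution by a shifted and scaled normal, and argued that the main effect of correlation on two-sided tail counts is a random change of scale. Azriel and Schwartzman (2015), building on the factor model of Fan et al. (2012), showed that under strong correlation the ecdf is approximated by a random normal mixture. They observed that this mixture has Efron's form under exchangeable correlation, but not in general. Their approximation is of first order and does not resolve the sampling fluctuations of a quantile. At that finer scale, the results available for arbitrary correlation include anti-concentration inequalities for the maximum (Nazarov, 2003; Chernozhukov et al., 2015; Vijaykumar, 2026) and for other order statistics (Kozbur, 2021). These bound the density but do not describe the form of the law.

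In this article we show that the random scale model is valid for every correlation matrix, one quantile at a time, throughout roughly the upper quarter of the absolute values. In this range, correlation can only add independent noise to the logarithm of a quantile, up to a vanishing error. We also show that the range cannot be enlarged.

To illustrate, consider the median of $|Z_1|,\dots,|Z_p|$. Under independence its logarithm is asymptotically normal with variance about $1.36/p$. Compare two other structures:

a. *Duplicates:* there are $p/2$ independent variables, each listed twice.

b. *One block and independent variables:* about a third of the variables equal a single variable $W$, and the rest are independent.

In case (a) the variance doubles, which a random scale reproduces. In case (b), on an event of probability about one quarter, the logarithm of the median is asymptotically normal with variance about $1.25/p$. No random scale reproduces so narrow a peak. We will show that nothing of this kind can happen at the upper quartile or beyond, whatever the correlation.

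The paper is organized as follows. Section 2 states the main result. Central quantiles are treated in Section 3, and intermediate and extreme quantiles in Section 4. Section 5 contains examples and Section 6 discusses extensions. The proofs are collected in the supplementary material at the end.

## 2 The scale mixture approximation

### 2.1 Definition

Let $Z\sim N(0,R)$, where $R$ is a $p\times p$ correlation matrix, possibly singular. Let $G\sim N(0,I_p)$ and $G_0\sim N(0,1)$. We write $x_{(k)}$ for the $k$-th largest entry of a vector $x$, and $|x|_{(k)}$ for its $k$-th largest absolute entry. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The Kolmogorov and total variation distances between the laws of two variables are $d_K$ and $d_{TV}$.

**Definition 1**—The *worst-case error of the random scale model* at rank $k$ is

$$\delta(p,k):=\sup_R\ \inf_\sigma\ d_K\big(|Z|_{(k)},\ \sigma|G|_{(k)}\big),$$

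where the infimum is over random variables $\sigma\ge0$ independent of $G$.

### 2.2 The critical level

For $\alpha=2\bar\Phi(z)\in(0,1)$, define

$$I(\alpha):=\frac{\{2z\varphi(z)\}^2}{\alpha(1-\alpha)}.$$

This is the Fisher information about the log-scale in the indicator $1\{|G_0|>z\}$. If $k/p\to\alpha$ and $2\bar\Phi(z_p)=k/p$, the central limit theorem for sample quantiles gives

$$\sqrt p\,\log\big(|G|_{(k)}/z_p\big)\Rightarrow N\big(0,1/I(\alpha)\big).\tag{1}$$

**Proposition 1**

i. The function $I(\alpha)/(1-\alpha)$ increases strictly up to a point $\alpha_*\in(0,1)$ and decreases strictly after it.

ii. Let $J(\alpha)$ be the maximum of $wI(\beta)$ over $w\in(0,1]$ and $\beta\in(0,1)$, subject to $w\beta\le\alpha$ and $w(1-\beta)\le1-\alpha$. Then

$$J(\alpha)=\begin{cases}I(\alpha),&\alpha\le\alpha_*,\\[2pt] \dfrac{1-\alpha}{1-\alpha_*}\,I(\alpha_*)>I(\alpha),&\alpha>\alpha_*.\end{cases}$$

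Numerically, $\alpha_*=2\bar\Phi(z_*)\approx0.2566$, with $z_*\approx1.134$.

### 2.3 The range of validity

The following is the main result.

**Theorem 1**—As $p\to\infty$:

i. (Validity) $\displaystyle\max_{1\le k\le\alpha_*p}\delta(p,k)\to0$.

ii. (Sharpness) If $k/p\to\alpha\in(\alpha_*,1)$, then $\liminf\delta(p,k)>0$.

Let $V(z):=\#\{i:|Z_i|>z\}$ be the number of false positives at threshold $z$. Since $V(z)\ge k$ exactly when $|Z|_{(k)}>z$, Theorem 1 has two immediate consequences.

**Corollary 1**—The following hold uniformly over all $R$ and all $k\le\alpha_*p$.

i. There is a random $\sigma\ge0$, whose law depends only on $R$ and $k$, such that

$$\sup_{z>0}\Big|P\{V(z)\ge k\}-E\,P\big\{\mathrm{Bin}\big(p,2\bar\Phi(z/\sigma)\big)\ge k\ \big|\ \sigma\big\}\Big|\to0.$$

ii. Uniformly over $0<a<b$,

$$P\big(a<|Z|_{(k)}\le b\big)\le\sup_{c>0}P\big(ca<|G|_{(k)}\le cb\big)+o(1).$$

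Part (i) says that the probability of $k$ or more false positives, as a function of the threshold, is asymptotically that of independent tests with a random null variance. Part (ii) says that, in the limit, independence gives these quantiles the greatest possible relative precision.

## 3 Central quantiles

For central quantiles there is a sharp result on both sides of the critical level. Its form is that of the convolution theorem of Hájek (1970), with correlation matrices taking the place of regular estimators.

**Theorem 2**—Suppose that $k/p\to\alpha\in(0,1)$.

i. For every sequence of correlation matrices there are random variables $S_p$, independent of $G_0$, such that

$$d_K\Big(\sqrt p\,\log|Z|_{(k)},\ S_p+G_0/\sqrt{J(\alpha)}\Big)\to0.\tag{2}$$

ii. There is a sequence of correlation matrices for which (2) fails along every subsequence, for every choice of $S_p$, if $J(\alpha)$ is replaced by a smaller positive constant.

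The idea of the proof is to write $Z=LW+\xi$, where $W$ contains $o(p)$ latent variables and counts based on $\xi$ obey a central limit theorem. Such a decomposition exists for every $R$, after a negligible perturbation. The length of $W$ has relative fluctuations much larger than $p^{-1/2}$, and every conditional exceedance probability increases with this length. As a result, the quantile can concentrate at the scale $p^{-1/2}$ only if almost every variable is either purely latent or purely residual.

Suppose the residual variables form a fraction $w$ of the total and exceed the threshold with probability $\beta$. They then supply normal noise with variance at least $1/\{wI(\beta)\}$. Maximizing over $w$ and $\beta$ leads to $J(\alpha)$.

## 4 Intermediate and extreme quantiles

When $k/p\to0$ a different argument is needed. It allows unequal variances and gives a bound in total variation. Let $E_0,E_1,\dots$ be independent standard exponential variables, and define

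$$L_k:=\sum_{j\ge k}\frac{E_j-1}{j}.$$

By the representation of Rényi (1953), $L_k$ has the law of $E\log\Gamma_k-\log\Gamma_k$, where $\Gamma_k\sim\mathrm{Gamma}(k,1)$.

**Theorem 3**—Let $Z$ be a centered normal vector in $\mathbb R^p$ with any covariance matrix, and suppose $\ell:=\log(2p/k)\ge2$. There is a random variable $S\ge0$, independent of $L_k$, such that

$$d_{TV}\Big(|Z|_{(k)},\ S\big\{1+L_k/(2\ell)\big\}\Big)\le C\sqrt{\frac{\log\ell}{\ell}},$$

where $C$ is a universal constant.

To prove this, we lower the quantile along a piecewise linear path, on which the variables become tied with it one after another. Given the end of the path, the durations of the segments are almost independent exponential variables. Counting the possible patterns of ties shows that their rates are essentially no larger than under independence. The terms of $L_k$ can then be split off one at a time.

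## 5 Examples

### 5.1 Exchangeable correlation: the latent variable dominates

Let $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,G_i$, with $\rho\in(0,1)$ fixed, and let $k/p\to\alpha=2\bar\Phi(z)$. Then $|Z|_{(k)}$ converges to the upper $\alpha$-quantile $q_\alpha(W)$ of $|Z_1|$ given $W$, and one may take $\sigma=q_\alpha(W)/z$. Here the approximation is easy, because the latent fluctuations swamp those of $|G|_{(k)}$. The content of Theorem 1 lies in the cases where they do not.

### 5.2 Duplicates: the scale depends on the rank

In case (a) of the introduction, the limiting variance in (1) becomes $2/I(\alpha)$. Hence $\sqrt p\log\sigma$ must tend in law to $N(0,1/I(\alpha))$. In general, therefore, no single $\sigma$ serves all ranks.

### 5.3 Centered variables: absolute values are needed

Let $Z_i=(G_i-\bar G)/\sqrt{1-1/p}$, where $\bar G$ is the sample mean. Since $Z$ is independent of $\bar G$, the signed quantile $Z_{(k)}$ is asymptotically normal with a variance smaller by $1/p$ than that of $G_{(k)}$. Thus the analogue of Theorem 1(i) for signed quantiles fails at every level $\alpha\in(0,1/2)$.

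## 6 Summary and extensions

We have shown that, under arbitrary correlation, each of the largest $\alpha_*p$ absolute z-scores is asymptotically a scale mixture of its counterpart under independence. Beyond $\alpha_*$ the property fails, and the extremal structure is a single block together with independent variables.

The results concern one quantile at a time. They establish the existence of the mixing law but do not estimate it. For central quantiles we have obtained neither a rate of convergence nor an approximation in total variation. It would be of interest to know whether the critical level is the same in that stronger distance, or when the variances are unequal.

## Supplementary Material

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are universal in Section S3.

We use the following fact about a log-concave variable $X$ with standard deviation $\tau$. Its density is at most $1/\tau$ (Lovász and Vempala, 2007). By unimodality, it follows that

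$$d_{TV}(X,X+a)\le|a|/\tau.\tag{3}$$

Sums of independent exponential variables, and logarithms of gamma variables, are log-concave.

### S1 Proof of Proposition 1

Put $\alpha=2\bar\Phi(z)$ and $r(z)=\varphi(z)/\bar\Phi(z)$. Recall that $r(z)>z$ and $r'(z)<1$. Let

$$m(z):=E\big(G_0^2\,\big|\,|G_0|\le z\big)=1-\frac{2z\varphi(z)}{1-\alpha}.$$

Differentiation gives

$$\frac{d}{dz}\log\frac{I}{\alpha}=\frac{1+m}{z}+2(r-z)>0,\qquad \frac{d}{dz}\log\frac{I}{1-\alpha}=r-2z+\frac{2m}{z}.$$

The ratio $m/z^2$ is the second moment of the density on $[0,1]$ proportional to $e^{-z^2t^2/2}$. It decreases in $z$ and is at most $1/3$, so $(m/z)'\le1/3$. Hence $r-2z+2m/z$ has derivative at most $-1/3$. It is positive near zero, so it changes sign exactly once. This proves (i).

The first derivative above shows that $I(\beta)/\beta$ decreases in $\beta$. So for $\beta\ge\alpha$ we have $wI(\beta)\le\alpha I(\beta)/\beta\le I(\alpha)$. For $\beta\le\alpha$, the largest admissible $w$ is $(1-\alpha)/(1-\beta)$, and by (i) the best choice is $\beta=\min(\alpha,\alpha_*)$. This proves (ii). ∎

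### S2 Proof of Theorem 2

#### Three lemmas

The first lemma gives a latent decomposition of the kind used by Fan et al. (2012) and Azriel and Schwartzman (2015), but without a lower bound on the residual variances. Its potential argument is in the spirit of correlation rounding (Barak et al., 2011). Put $K:=1+\log^2p$.

**Lemma 1**—For every $R$ there is a normal vector $Z'=LW+\xi$, with standard normal entries, such that $\max_i|Z_i-Z_i'|=O_P(p^{-1}\log p)$ and:

i. $W\sim N(0,I_d)$ with $1\le d\le Cp/\log p$;

ii. $\xi$ is independent of $W$, its entries have variances $s_i^2\in(0,1]$, and its correlation matrix has operator norm at most $K$.

*Proof.* Write $Z_i=v_i^Tx$, with $x$ standard normal in $\mathbb R^{p+1}$. Start with a line $\mathcal E$ orthogonal to all the $v_i$. Let $v_i^\perp$ be the component of $v_i$ orthogonal to $\mathcal E$, and put $t_i^2=|v_i^\perp|^2+p^{-2}$.

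If some unit vector $u\perp\mathcal E$ satisfies $\sum_i(v_i^Tu)^2/t_i^2>\log^2p$, add it to $\mathcal E$ and repeat. Each step lowers $\sum_i\log t_i^2$ by more than $\log^2p$. This sum stays in an interval of length $p\log(1+p^2)$, so the procedure stops after at most $Cp/\log p$ steps.

Take $Z'=(Z+G/p)/\sqrt{1+p^{-2}}$ with $G$ independent of $x$, and let $W$ be the coordinates of $x$ in $\mathcal E$. The residual correlation matrix is the Gram matrix of the vectors $v_i^\perp/t_i$ plus $\mathrm{diag}(p^{-2}/t_i^2)$. These two matrices have norms at most $\log^2p$ and $1$. ∎

Now let $g\sim N(0,Q)$, where $Q$ is a $p\times p$ correlation matrix. Let $c_{n,i}$ be the coefficients of a function $f_i$ in the orthonormal Hermite basis. Mehler's formula gives

$$\mathrm{Var}\sum_if_i(g_i)=\sum_{n\ge1}T_n,\qquad T_n:=\sum_{i,j}c_{n,i}c_{n,j}Q_{ij}^n\ge0.$$

**Lemma 2**—Suppose $\|Q\|_{op}\le K$.

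i. $\mathrm{Var}\sum_if_i(g_i)\le K\sum_i\mathrm{Var}f_i(g_i)$.

ii. Suppose each $f_i$ is the indicator of the complement of an interval. Then the Lévy distance between $p^{-1/2}\sum_i\{f_i(g_i)-Ef_i(g_i)\}$ and the centered normal law with the same variance tends to zero, uniformly in $Q$ and the intervals.

iii. For every even $n\ge2$, real number $a$ and nonempty set $A$ of indices,

$$\sqrt{T_n}\ge|a|\,|A|^{1/2}-|A|^{-1/2}\sum_i\big|c_{n,i}-a1\{i\in A\}\big|.$$

*Proof.* (i) By Schur's inequality, every entrywise power of $Q$ has norm at most $K$.

(ii) Convolve each $f_i$ with a smooth kernel of width $h=p^{-1/10}$. By (i), this changes the normalized sum by a term of variance $O(Kh)=o(1)$. Call the smoothed sum $F(g)$.

The second order Poincaré inequality (Chatterjee, 2009, Theorem 2.2) bounds the total variation distance between $F(g)$ and the normal law with the same mean and variance by

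$$\frac{2\sqrt5\,\|Q\|_{op}^{3/2}\,(E|\nabla F|^4)^{1/4}\,(E\|\nabla^2F\|_{op}^4)^{1/4}}{\mathrm{Var}F}\le\frac{CK^{3/2}p^{1/2}h^{-3}}{\mathrm{Var}F}.$$

This tends to zero if $\mathrm{Var}F\ge p^{0.9}$. Otherwise both laws in (ii) tend to the point mass at zero.

(iii) The matrix $(Q_{ij}^{n/2})$ is the Gram matrix of unit vectors $u_i$. The matrix $M=\sum_ic_{n,i}u_iu_i^T$ has squared Frobenius norm $T_n$. Let $\Pi$ be the orthogonal projection onto the span of $\{u_i:i\in A\}$. Then

$$\sqrt{|A|\,T_n}\ge|\mathrm{tr}(\Pi M)|=\Big|\sum_ic_{n,i}|\Pi u_i|^2\Big|.$$

The claim follows because $|\Pi u_i|\le1$, with equality for $i\in A$. ∎

**Lemma 3**—Let $\mu_p$ be probability laws on $\mathbb R$, and let $\gamma$ be a nondegenerate centered normal law. Suppose that, for every real sequence $x_p$, every subsequential vague limit of $\mu_p(\cdot+x_p)$ equals $\nu*\gamma$ for some finite measure $\nu\ge0$. Then there are probability laws $\nu_p$ with $d_K(\mu_p,\nu_p*\gamma)\to0$.

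*Proof.* Fix $\varepsilon>0$. It suffices to show that every subsequence has a further subsequence along which an error of at most $C\varepsilon$ can be achieved.

Passing to subsequences, select as many sequences $x_p^1,\dots,x_p^n$ as possible whose mutual distances diverge and for which $\mu_p[x_p^j,x_p^j+1]\ge\varepsilon$. Necessarily $n\le1/\varepsilon$. We may assume that $\mu_p(\cdot+x_p^j)\to\nu^j*\gamma$ vaguely for each $j$.

Surround the $x_p^j$ by disjoint windows whose radii grow to infinity slowly. The recentered restriction of $\mu_p$ to the $j$-th window then converges weakly to $\nu^j*\gamma$. Since this limit has no atoms, the distribution functions converge uniformly.

Let $\rho_p$ be the part of $\mu_p$ outside the windows. By maximality of the selection, for large $p$ it gives mass at most $\varepsilon$ to every unit interval. The distribution functions of $\rho_p$ and $\rho_p*\gamma$ therefore differ by at most $\varepsilon\int(1+|t|)\,d\gamma(t)$. The measure $\rho_p+\sum_j\nu^j(\cdot-x_p^j)$ has total mass tending to one, and we take $\nu_p$ to be its normalization. ∎

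#### Proof of part (i)

Markov's inequality, applied to $V(z)$ and to $p-V(z)$, shows that $|Z|_{(k)}$ is bounded away from $0$ and $\infty$ in probability. By Lemma 3, it is therefore enough to fix $z_p\to z\in(0,\infty)$ and study

$$X:=\sqrt p\,\log\big(|Z|_{(k)}/z_p\big).$$

We must show that every vague limit of the law of $X$ has the form $\nu*N(0,1/J(\alpha))$. The zero measure is allowed, and we may pass to subsequences freely.

Replacing $Z$ by the vector of Lemma 1 changes $X$ by $o_P(1)$. So assume that $Z_i=m_i+\xi_i$, where $m=LW$. Below, $x$ ranges over a fixed bounded interval, and constants may depend on this interval and on $z$.

*Step 1: decomposition of the count.* Put $\zeta=z_pe^{x/\sqrt p}$ and define

$$\pi_i(x):=P(|Z_i|>\zeta\mid W),\qquad B(x):=\frac{\sum_i\pi_i(x)-k}{\sqrt p},\qquad N(x):=\frac{V(\zeta)-\sum_i\pi_i(x)}{\sqrt p}.$$

Then

$$\{X\le x\}=\{B(x)+N(x)<0\}.\tag{4}$$

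The probability that $|Z_i|$ lies between $z_p$ and $\zeta$ is $O(p^{-1/2})$. Together with Lemma 2(i), applied conditionally on $W$, this gives

$$B(x)-B(0)=O_P(1),\qquad E\{N(x)-N(0)\}^2=O(K/\sqrt p)\to0.\tag{5}$$

By Lemma 2(ii), the conditional law of $N(0)$ is within $o(1)$ of $N(0,v)$ in Lévy distance, where $v:=\mathrm{Var}\{N(0)\mid W\}$.

Whatever its variance, a centered normal law has density at most $1/|t|$ at $t\ne0$. Hence $|B(0)|\to\infty$ in probability implies $|B(0)+N(0)|\to\infty$ in probability. By (4) and (5),

$$\text{if }|B(0)|\to\infty\text{ in probability, then the vague limit is zero.}\tag{6}$$

*Step 2: the length of the latent vector.* We have $-B'(x)=p^{-1}\sum_iD_i(x)$, where

$$D_i(x):=\frac{\zeta}{s_i}\Big\{\varphi\Big(\frac{\zeta-m_i}{s_i}\Big)+\varphi\Big(\frac{\zeta+m_i}{s_i}\Big)\Big\}.$$

Direct differentiation and $s_i\le1$ give

$$m_i\frac{\partial\pi_i}{\partial m_i}=D_i\,\frac{m_i}{\zeta}\tanh\frac{m_i\zeta}{s_i^2}\ge cD_i\min(m_i^2,1).$$

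Put $\Lambda(x):=p^{-1}\sum_iD_i(x)\min(m_i^2,1)$. Given $W/|W|$, the variable $B(x)$ is thus a nondecreasing function of $\log|W|$, with derivative at least $c\sqrt p\,\Lambda(x)$. The integral of this derivative over the set where $|B(x)|\le M$ is at most $2M$. The density of $\log|W|$ is at most $C\sqrt d$. Therefore, for each fixed $M$,

$$E\big[\Lambda(x)\,1\{|B(x)|\le M\}\big]\le CM\sqrt{d/p}\to0.\tag{7}$$

We may assume that the empirical distribution of $s_1,\dots,s_p$ converges to a law $\omega$ on $[0,1]$. The next three steps cover all the possibilities for $\omega$.

*Step 3: $\omega$ gives positive mass to $(0,1)$.* For some $\eta>0$, at least $cp$ indices have $s_i\in[\eta,1-\eta]$. For such an index, $m_i/\sqrt{1-s_i^2}$ is standard normal. Whenever its absolute value lies in $[\varepsilon,1/\varepsilon]$, the term $D_i(0)\min(m_i^2,1)$ exceeds a positive constant depending on $\varepsilon$ and $\eta$. By Markov's inequality, with probability at least $1-C\varepsilon$ this happens for half of these indices.

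So $\Lambda(0)$ is bounded away from zero in probability. By (7), $|B(0)|\to\infty$ in probability, and (6) applies.

*Step 4: $\omega$ is the point mass at zero.* Write $Z_i=v_i^Ty$, where $y=(W,y')$ is standard normal in $\mathbb R^{d+p}$ and $\xi$ is a linear function of $y'$. Let $\Pi(y)$ be the point nearest to $y$ in the convex set $\{y:\max_i|v_i^Ty|\le z/4\}$. Put $u(y)=y-\Pi(y)$.

We use two known inequalities. The transportation inequality of Talagrand (1996) implies $E\,\mathrm{dist}(y',A)^2\le-2\log P(y'\in A)$ for every closed set $A$. The inequality of Šidák (1967) gives $P(\max_i|\xi_i|\le a)\ge\prod_iP(|\xi_i|\le a)$. Comparing $y$ with the points of the convex set whose $W$-component is zero, we obtain

$$E|u|^2\le d-2\sum_i\log P(|\xi_i|\le z/4)\le d+C\sum_is_i^2=o(p).$$

The map $u$ is Lipschitz, and almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$. Let $\Psi:=y^Tu-\mathrm{div}\,u$. Gaussian integration by parts gives

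$$E\Psi^2=E|u|^2+E\,\mathrm{tr}\{(\nabla u)^2\}\le E|u|^2+E\,\mathrm{div}\,u=E|u|^2+E\,y^Tu=o(p).$$

Let $q(y)=|Z|_{(k)}$. Almost everywhere, $\nabla q=\mathrm{sign}(Z_i)v_i$ for an index with $|Z_i|=q$. Hence $u^T\nabla q\ge q-z/4$. For an interval $[a,b]$ with $a\ge z/2$, another integration by parts gives

$$\frac z4\,P(a<q<b)\le E\big[\Psi\min\{(q-a)_+,\,b-a\}\big]\le(b-a)\,o(\sqrt p).$$

Taking $b-a=O(p^{-1/2})$ shows that the vague limit is zero.

*Step 5: $\omega$ has mass $w>0$ at one and mass $1-w$ at zero.* Let $A=\{i:s_i>1/2\}$ and $\beta=2\bar\Phi(z)$. Then $|A|/p\to w$, and

$$p^{-1}\sum_{i\in A}Em_i^2=p^{-1}\sum_{i\in A}(1-s_i^2)\to0,\qquad p^{-1}\sum_{i\notin A}s_i\to0.$$

For $i\in A$, the quantities $\pi_i$ and $D_i$ are bounded and uniformly continuous functions of $(m_i,s_i,\zeta)$. Therefore, in probability and uniformly in $x$,

$$p^{-1}\sum_{i\in A}\pi_i(x)\to w\beta,\qquad p^{-1}\sum_{i\in A}D_i(x)\to b:=2wz\varphi(z).\tag{8}$$

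If $\alpha\notin[w\beta,\,w\beta+1-w]$, then (6) applies. Otherwise $(w,\beta)$ satisfies the constraints in Proposition 1(ii), so $wI(\beta)\le J(\alpha)$.

We next bound $v$ from below. Let $c_{n,i}$ and $c_n$ be the Hermite coefficients of $g\mapsto1\{|m_i+s_ig|>z_p\}$ and $g\mapsto1\{|g|>z\}$. For each $n\ge1$,

$$p^{-1}\sum_i\big|c_{n,i}-c_n1\{i\in A\}\big|\to0\quad\text{in probability}.$$

On $A$ this follows from continuity. Off $A$ it follows from $Ec_{n,i}^2\le E[\pi_i(0)\{1-\pi_i(0)\}]$, which tends to zero with $s_i$.

Lemma 2(iii) now gives $T_n/p\ge wc_n^2-o_P(1)$ for each even $n\ge2$. Since $1\{|g|>z\}$ is an even function, these $c_n^2$ sum to $\beta(1-\beta)$. Thus

$$\frac v{b^2}\ge\frac1{wI(\beta)}-o_P(1)\ge\frac1{J(\alpha)}-o_P(1).\tag{9}$$

In particular $v$ is bounded away from zero in probability, and Step 1 yields

$$P(X\le x)=E\,\Phi\big(-B(x)/\sqrt v\big)+o(1).$$

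It remains to linearize $B$. If $|m_i|\le z/2$, then $D_i\le Cs_i$. Otherwise $D_i\le CD_i\min(m_i^2,1)$. Hence $p^{-1}\sum_{i\notin A}D_i(x)\le C\Lambda(x)+o(1)$. By monotonicity and (5), on the event $|B(0)|\le M$ the function $|B|$ is at most $M+O_P(1)$ between $0$ and $x$. Integrating (7) over this interval and using (8), we get

$$\{B(x)-B(0)+bx\}\,1\{|B(0)|\le M\}\to0\quad\text{in probability}.$$

On the event $|B(0)|>M$, both $B(x)$ and $B(0)-bx$ are within $O_P(1)$ of $B(0)$. By the density bound $1/|t|$, replacing one by the other inside $\Phi$ has an effect that vanishes as $M\to\infty$, uniformly in $v$. Consequently,

$$P(X\le x)=E\,\Phi\Big(\frac{bx-B(0)}{\sqrt v}\Big)+o(1).$$

The expectation is the cdf of $B(0)/b+(\sqrt v/b)G_0$, with $G_0$ independent of $W$. By (9), replacing $v/b^2$ by $\max\{v/b^2,1/J(\alpha)\}$ changes this cdf by $o(1)$. The resulting law is a convolution with $N(0,1/J(\alpha))$, and so is each of its vague limits. ∎

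#### Proof of part (ii)

Suppose that (2) holds along a subsequence with a constant $J'<J(\alpha)$. Then, for any centering, each vague limit along that subsequence has the form $\nu*N(0,1/J')$. A comparison of variances shows that such a limit cannot be a positive multiple of $N(0,1/J(\alpha))$. So it suffices to exhibit a sequence whose vague limit is such a multiple.

For $\alpha\le\alpha_*$, take independent variables and use (1).

For $\alpha>\alpha_*$, let $w=(1-\alpha)/(1-\alpha_*)<1$ and $n=\lfloor wp\rfloor$. Take $Z=(G_1,\dots,G_n,W,\dots,W)$, with $W$ an independent standard normal variable. Put $k'=k-(p-n)$, so that $k'/n\to\alpha_*$, and define $z_p$ by $2\bar\Phi(z_p)=k'/n$.

Given $|W|>z_*$, with probability tending to one $|Z|_{(k)}$ is the $k'$-th largest of $|G_1|,\dots,|G_n|$. Given $|W|<z_*$, it stays below and away from $z_*$, because $w\alpha_*<\alpha$. By (1), the vague limit of the law of $\sqrt p\log(|Z|_{(k)}/z_p)$ is $\alpha_*\,N(0,1/\{wI(\alpha_*)\})$, and $wI(\alpha_*)=J(\alpha)$. ∎

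### S3 Proof of Theorem 3

We may assume that $\ell$ is large. We first record the bound

$$d_{TV}(L_k,aL_k)\le2|\log a|,\qquad a>0.\tag{10}$$

Indeed, let $f$ be the density of $L_k=E\log\Gamma_k-\log\Gamma_k$. Then $(f'/f)(L_k)=\Gamma_k-k$. Since $k\,\mathrm{Var}L_k\le2$, the Cauchy–Schwarz inequality gives $\int|(xf)'|\le1+\sqrt2$. Differentiating the density of $aL_k$ with respect to $\log a$ proves (10).

For $x\in\mathbb R^{2p}$, call $t(x):=|x_{(k)}|$ its *level*. Then $|Z|_{(k)}=t(Z,-Z)$. We prove the bound for $t(Y)$, where $Y\sim N(0,\Sigma)$ in $\mathbb R^{2p}$ and $\Sigma$ is positive definite, with a variable $S$ satisfying $ES\le2Et(Y)$. The singular case follows by using $\Sigma+\varepsilon I_{2p}$ and letting $\varepsilon\to0$. The laws of $S$ are then tight, and $d_{TV}$ is lower semicontinuous under weak convergence.

Write $\langle x,y\rangle=x^T\Sigma^{-1}y$, with norm $\|\cdot\|$.

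*Step 1: cells.* Take a sign $\epsilon$ and disjoint index sets $A,T$ with $|A|<k\le|A|+|T|$. The corresponding *cell* consists of all $x$ such that, for some $\tau$ with $\epsilon\tau\ge0$,

$$x_i=\tau\ \ (i\in T),\qquad x_i\ge\tau\ \ (i\in A),\qquad x_i\le\tau\ \ (i\notin A\cup T).$$

Its *order* is $|T|-1$. On the cell, the level $t=\epsilon\tau$ and the *gaps* $|x_i-\tau|$, $i\notin T$, are linear coordinates that identify the cell with an orthant. Setting one gap to zero gives a cell of the next order.

Put $n=k+j$. The number of cells of order $j$ is at most

$$2\cdot2^n\sum_{r\le n}\binom{2p}{r}\le2\cdot2^n(2p/k)^ne^k\le e^{n(\ell+3)}.\tag{11}$$

For a cell $\mathcal C$, let $h_{\mathcal C}$ be its point of level one with the smallest norm. The projection inequality for convex sets gives

$$\langle x,h_{\mathcal C}\rangle\ge t(x)\|h_{\mathcal C}\|^2,\qquad x\in\mathcal C.\tag{12}$$

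Let $r_j=\sqrt{k+j}\,(\sqrt{2\ell}+3)$. Let $\Omega$ be the set of $x$ such that $\langle x,h_{\mathcal C}\rangle\le r_j\|h_{\mathcal C}\|$ for every $j$ and every cell of order $j$. Each $\langle Y,h_{\mathcal C}\rangle/\|h_{\mathcal C}\|$ is standard normal. So (11) and a union bound give

$$P(Y\notin\Omega)\le\sum_{n\ge1}e^{-3n\sqrt{2\ell}}\le C/\ell.\tag{13}$$

*Step 2: the path.* Put $\kappa=\sqrt{\ell/\log\ell}$. Let $\eta$ have density $\kappa x^{\kappa-1}$ on $(0,1)$ and let $\Gamma\sim\mathrm{Gamma}(\kappa,1)$, with $Y$, $\eta$ and $\Gamma$ independent. Define $U=\eta\,t(Y)$ and $\theta=\Gamma/t(Y)$. The joint density of $(Y,U,\theta)$ is proportional to

$$e^{-\|x\|^2/2}\,(u\theta)^{\kappa-1}e^{-\theta t(x)},\qquad0<u<t(x),\quad\theta>0.\tag{14}$$

Almost surely, $Y$ is interior to a unique cell $\mathcal C_0$ of order zero. Starting from $Y$, move within $\mathcal C_j$ with velocity $-h_j$, where $h_j:=h_{\mathcal C_j}$. The level decreases at unit speed. When further motion would make a gap negative, fix that gap at zero and continue in the resulting cell $\mathcal C_{j+1}$. Break ties by index, and stop when the level reaches $U$. This construction is a form of barycentric subdivision. It gives

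$$Y=Y^*+\sum_{j=0}^Ns_jh_j,\qquad Y^*\in\mathcal C_N,\qquad t(Y^*)=U,$$

where $s_j$ now denotes the time spent in $\mathcal C_j$. Let $\mathcal G$ be the $\sigma$-field generated by the chain of cells, $Y^*$ and $\theta$. We claim that, given $\mathcal G$, the vector $s$ has density on $(0,\infty)^{N+1}$ proportional to $e^{-H(s)}$, where

$$H(s)=\tfrac12\Big\|Y^*+\sum_js_jh_j\Big\|^2+\theta\sum_js_j.$$

To see this, fix a chain that can occur. Let $g_j$ be the gap closed on passing from $\mathcal C_j$ to $\mathcal C_{j+1}$. Then $g_j(h_j)>0$, and $g_j(h_i)=0$ for $i>j$. Consider the linear map

$$(y,s)\mapsto\Big(y+\sum_js_jh_j,\ t(y)\Big)$$

from $\mathrm{span}(\mathcal C_N)\times\mathbb R^{N+1}$ to $\mathbb R^{2p+1}$, with the gaps and the level extended linearly. From the image, the gaps $g_0,\dots,g_{N-1}$ recover $s_0,\dots,s_{N-1}$ in turn, and the levels then recover $s_N$. The dimensions agree, so the map is a bijection.

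Every pair $(Y,U)$ that produces this chain lies in the image of $\mathcal C_N\times[0,\infty)^{N+1}$. Conversely, the image of an interior point produces this chain, because all the gaps of $\mathcal C_j$ remain positive during step $j$ and only $g_j$ vanishes at its end. The boundary is a null set and the Jacobian is constant. The claim follows from (14).

*Step 3: approximation by independent exponentials.* Let $a$ be the unique minimizer of $H(a)-\sum_j\log a_j$ on $(0,\infty)^{N+1}$. Put

$$\bar Y=Y^*+\sum_ja_jh_j,\qquad\Delta=\sum_ja_j/U.$$

These are $\mathcal G$-measurable, and

$$1/a_j=\langle\bar Y,h_j\rangle+\theta.\tag{15}$$

Let $\mathbb Q$ be the law under which the $s_j$ are independent exponentials with means $a_j$. Expanding $H$ around $a$ shows that the conditional law of $s$ has $\mathbb Q$-density proportional to $\exp(-\|Y-\bar Y\|^2/2)$.

Put $t_j=U+\sum_{i\ge j}a_i$. The points $Y^*$ and $h_i$, $i\ge j$, lie in $\mathcal C_j$. For $i<j$, (12) applied in $\mathcal C_i$ gives $\langle h_i,h_j\rangle\ge0$. Hence

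$$\langle\bar Y,h_j\rangle\ge t_j\|h_j\|^2.\tag{16}$$

By (15) and (16),

$$E_{\mathbb Q}\|Y-\bar Y\|^2=\sum_ja_j^2\|h_j\|^2\le\sum_j\frac{a_j}{t_j}\le\sum_j\log\frac{t_j}{t_{j+1}}=\log(1+\Delta).\tag{17}$$

Jensen's inequality, applied to the normalizing constant, now gives

$$P(s\in\cdot\mid\mathcal G)\le\sqrt{1+\Delta}\ \mathbb Q.\tag{18}$$

In particular, the two laws are within $\Delta/2$ of each other in total variation.

*Step 4: the size of $\Delta$.* The variable $D:=\sum_js_j/U=1/\eta-1$ satisfies $ED=1/(\kappa-1)$ and $P(D\le x)\le\kappa x$. Moreover,

$$\mathbb Q(D\le x)\le e\,E_{\mathbb Q}e^{-D/x}=e\prod_j\{1+a_j/(Ux)\}^{-1}\le ex/\Delta.$$

With (18), this shows that $D>\min(\Delta,1)/8$ with conditional probability at least $1/2$. If $\Delta\le1$, then (18) also gives $E(D\mid\mathcal G)\le\sqrt2\,\Delta$, so $D\le3\Delta$ with conditional probability at least $1/2$. Therefore

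$$E\min(\Delta,1)\le\frac{16}{\kappa-1},\qquad P(\Delta\le x)\le6\kappa x\quad(x>0).\tag{19}$$

*Step 5: the rates.* Define the $\mathcal G$-measurable event

$$\mathcal B:=\big\{\Delta\le1,\ \ P(Y\in\Omega\mid\mathcal G)\ge\tfrac12,\ \ U\theta\le2\sqrt\ell\big\}.$$

Since $U\theta\le\Gamma$, Chebyshev's inequality, (13) and (19) give $P(\mathcal B^c)\le C/\kappa$.

On $\mathcal B$, (17) and (18) imply $P(\|Y-\bar Y\|>2\mid\mathcal G)<1/4$. So some point of $\Omega$ lies within distance $2$ of $\bar Y$, and $\langle\bar Y,h_j\rangle\le(r_j+2)\|h_j\|$. By (16), it follows that $\|h_j\|\le(r_j+2)/U$. Then (15) gives $U/a_j\le(r_j+2)^2+U\theta$. Thus, on $\mathcal B$,

$$a_j\ge b_j:=\frac{U}{\lambda(k+j)}\quad(0\le j\le N),\qquad\text{where }\lambda:=(\sqrt{2\ell}+5)^2+2\sqrt\ell.$$

*Step 6: splitting off $L_k$.* Work conditionally on $\mathcal G$, on the event $\mathcal B$. Under $\mathbb Q$, the level $t(Y)$ is distributed as $\widetilde T=U+\sum_{j\le N}a_jE_j$. This variable is log-concave, with standard deviation at least $U\Delta/\sqrt{N+1}$.

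Define $b_j$ by the same formula for $j>N$. The independent variable $\rho=\sum_{j>N}b_j(E_j-1)$ has standard deviation at most $U/(\lambda\sqrt{N+1})$. By (3),

$$d_{TV}(\widetilde T,\widetilde T+\rho)\le1/(\lambda\Delta).$$

For $b\le a$, an exponential variable with mean $a$ is distributed as an exponential with mean $b$ plus an independent nonnegative variable. The latter is zero with probability $b/a$ and is exponential with mean $a$ otherwise, as Laplace transforms show. Applying this for each $j\le N$ gives

$$\widetilde T+\rho\ \overset d=\ S+(U/\lambda)L_k,$$

where $S$ is independent of $L_k$, $S\ge U$ and $E(S\mid\mathcal G)=U(1+\Delta)$. By (10), replacing $U/\lambda$ by $S/\lambda$ costs at most $2E\{\log(S/U)\mid\mathcal G\}\le2\Delta$ in total variation.

Put $S=0$ outside $\mathcal B$. Then $ES\le2Et(Y)$. The conditional law of $L_k$ does not depend on $\mathcal G$, so $S$ and $L_k$ are also independent unconditionally. Averaging and using (19),

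$$d_{TV}\big(t(Y),\,S(1+L_k/\lambda)\big)\le P(\mathcal B^c)+3E\min(\Delta,1)+E\min\Big(1,\frac1{\lambda\Delta}\Big)\le\frac C\kappa+\frac{C\kappa\log\ell}{\ell}.$$

The right side is at most $C\sqrt{\log\ell/\ell}$. Finally, by (10), replacing $\lambda$ by $2\ell$ costs $O(\ell^{-1/2})$. ∎

### S4 Proof of Theorem 1

For part (i), it suffices by a subsequence argument to treat an arbitrary sequence of correlation matrices and ranks with $k/p\to\alpha\in[0,\alpha_*]$.

If $\alpha>0$, then $J(\alpha)=I(\alpha)$. Theorem 2(i) and (1) give the result with $\sigma=e^{S_p/\sqrt p}/z_p$.

If $\alpha=0$, let $F(z)=-\log\{2\bar\Phi(z)\}$. Rényi's representation gives

$$F\big(|G|_{(k)}\big)\ \overset d=\ \sum_{j=k}^p\frac{E_j}{j}=\sum_{j=k}^p\frac1j+L_k+O_P(p^{-1/2}).$$

Define $b$ by $F(b)=\sum_{j=k}^p1/j=\ell+O(1)$. Since $F(z)\sim z^2/2$ and $F'(z)\sim z$ as $z\to\infty$, in this coupling

$$2\ell\sqrt k\,\big(|G|_{(k)}/b-1\big)=\sqrt k\,L_k+o_P(1).$$

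The variable $\sqrt k\,L_k$ is log-concave with variance in $[1,2]$, so its density is at most one. Hence $d_K\big(|G|_{(k)}/b,\ 1+L_k/(2\ell)\big)\to0$. Theorem 3 gives the result with $\sigma=S/b$.

For part (ii), suppose that $\delta(p,k)\to0$ along a subsequence. Since $|Z|_{(k)}>0$ almost surely, we may take $\sigma>0$. By (1), for every sequence of correlation matrices, (2) then holds along this subsequence with $I(\alpha)$ in place of $J(\alpha)$. As $I(\alpha)<J(\alpha)$, this contradicts Theorem 2(ii). ∎

## References

- Azriel D, Schwartzman A. The empirical distribution of a large number of correlated normal variables. *Journal of the American Statistical Association*. 2015; 110:1217–1228.
- Barak B, Raghavendra P, Steurer D. Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS*. 2011:472–481.
- Chatterjee S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*. 2009; 143:1–40.
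- Chernozhukov V, Chetverikov D, Kato K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*. 2015; 162:47–70.
- Csörgő S, Mielniczuk J. The empirical process of a short-range dependent stationary sequence under Gaussian subordination. *Probability Theory and Related Fields*. 1996; 104:15–25.
- Dehling H, Taqqu MS. The empirical process of some long-range dependent sequences with an application to U-statistics. *The Annals of Statistics*. 1989; 17:1767–1783.
- Delattre S, Roquain E. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli*. 2016; 22:302–324.
- Ding J, Roy R, Zeitouni O. Convergence of the centered maximum of log-correlated Gaussian fields. *The Annals of Probability*. 2017; 45:3886–3928.
- Efron B. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *Journal of the American Statistical Association*. 2004; 99:96–104.
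- Efron B. Correlation and large-scale simultaneous significance testing. *Journal of the American Statistical Association*. 2007; 102:93–103.
- Fan J, Han X, Gu W. Estimating false discovery proportion under arbitrary covariance dependence. *Journal of the American Statistical Association*. 2012; 107:1019–1035.
- Hájek J. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*. 1970; 14:323–330.
- Kozbur D. Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. 2021. arXiv:2107.10766.
- Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*. 2007; 30:307–358.
- Mittal Y, Ylvisaker D. Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Processes and their Applications*. 1975; 3:1–18.
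- Nazarov F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: *Geometric Aspects of Functional Analysis*. Springer; 2003:169–187.
- Rényi A. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*. 1953; 4:191–231.
- Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*. 1967; 62:626–633.
- Talagrand M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*. 1996; 6:587–600.
- Vijaykumar S. A scale-free density bound for Gaussian maxima. 2026. arXiv:2605.29066.
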